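# Sharp Nonuniqueness Thresholds for Optimal Controls of the Stationary Boussinesq Equations near Rest

Claude

*Autonomous unpublished manuscript*

**Abstract.** Velocity- and vorticity-tracking problems with small thermal controls are studied for the stationary Boussinesq equations with constant gravity and no other forcing. The domain is smooth, and the temperature and the heat flux are prescribed on different boundary components. The target size at which global minimizers cease to be unique is determined, up to constant factors, as the regularization parameter $\mu$ tends to zero. For a ball of heat fluxes and $L^2$ velocity tracking in the whole domain, it is $\mu^{1/14}$ in three dimensions and $(\log(1/\mu))^{-1/2}$ in two. For the worst convex set of fluxes containing zero it is $\mu^{2/7}$, and it becomes $\mu\log^5(1/\mu)$ under interior observation. Problems with a distributed heat source are also classified.

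## 1. Introduction

Tracking problems for thermal convection are nonconvex, so their solutions need not be unique even when the flow is uniquely determined by the control. Alekseev and Tereshko [1] proved uniqueness and stability for six such problems (see also [2, 3]). They combine three tracking functionals with two choices of control: a boundary heat flux alone, or a flux together with a boundary temperature and a distributed source. Their conditions (4.27) and (4.45) require the relative weight $\mu$ of the control cost to exceed a multiple of $\mathcal{R}e+\mathcal{R}e^0$. Here $\mathcal{R}e$ measures the admissible velocities and $\mathcal{R}e^0$ measures the target. Thus their theorems cover targets of norm $O(\mu)$.

Other sufficient conditions for uniqueness compare the adjoint state with a power of $\mu$, as in [4] for semilinear equations, or bound the curvature of the attainable set [5]. In the opposite direction, Pighin [6] constructed targets with two minimizers for semilinear elliptic problems. Christof and Hafemeyer [7] proved nonuniqueness for general nonaffine weakly continuous state maps, provided that the desired control may be varied as well as the target. These two works do not estimate how small such a target can be in terms of $\mu$.

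Our goal is to find how far the conditions of [1] can be relaxed for a fluid near rest, under assumptions (i)–(iii) below. We construct targets of norm at most $C\omega(\mu)$ with two global minimizers. We also prove uniqueness and stability for all targets of norm at most $c\omega(\mu)$, so the examples have optimal order. In the following table, $\Omega\subset\mathbb R^d$ is the flow domain and $Q$ is the observation region. "Worst" means worst among the closed convex sets that contain zero and lie in a fixed small ball.

| Controls | Control set | Observation | $\omega(\mu)$ |
|---|---|---|---|
| flux | ball, $d=2$ | $L^2$ velocity, $Q=\Omega$ | $(\log(1/\mu))^{-1/2}$ |
| flux | ball, $d=3$ | $L^2$ velocity, $Q=\Omega$ | $\mu^{1/14}$ |
| flux | worst | $L^2$ velocity, $Q=\Omega$ | $\mu^{2/7}$ |
| flux | worst | $H^1$ velocity or vorticity, $Q=\Omega$ | $1$ |
| flux | worst | any of the three, $\overline Q\subset\Omega$ | $\mu\log^5(1/\mu)$ |
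| all three | worst | any of the three, $Q=\Omega$ | $\mu^{1/2}$ |
| all three | worst | any of the three, $\overline Q\subset\Omega$ | $\mu$ |

Under interior observation, therefore, the dependence of (4.45) of [1] on the target is optimal, and that of (4.27) can be improved by exactly five powers of a logarithm. The examples work for control sets of arbitrarily small radius, and hence at arbitrarily small Reynolds and Rayleigh numbers.

Our nonuniqueness criterion is a quantitative form of the convex-analytic approach to Chebyshev sets, which goes back to Asplund [8]. We also use dimension counting, as in instability proofs for inverse problems [9], and Almgren's frequency function [10].

Section 2 contains estimates for the boundary problem. In Section 3 we state the control problems and derive criteria for stability and for nonuniqueness. General convex sets are treated in Section 4 (Theorems 4.3 and 4.4), and balls in Section 5 (Theorem 5.2).

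## 2. Statement of Boundary Problem

For fixed $\nu,\lambda>0$ we consider the problem
$$-\nu\Delta\mathbf u+(\mathbf u\cdot\nabla)\mathbf u+\nabla p=-\mathbf bT,\quad \operatorname{div}\mathbf u=0,\quad -\lambda\Delta T+\mathbf u\cdot\nabla T=f\quad\text{in }\Omega, \tag{2.1}$$
$$\mathbf u=0\ \text{on }\Gamma,\qquad T=\psi\ \text{on }\Gamma_D,\qquad \lambda\partial_{\mathbf n}T=\chi\ \text{on }\Gamma_N. \tag{2.2}$$
This is the model of [1] with zero body force, wall velocity and Robin coefficient. We assume the following.

(i) $\Omega\subset\mathbb R^d$, $d=2,3$, is a bounded domain with $C^\infty$ boundary $\Gamma=\Gamma_D\cup\Gamma_N$, where $\Gamma_D$ and $\Gamma_N$ are disjoint nonempty unions of components of $\Gamma$.

(ii) $\mathbf b$ is a nonzero constant vector.

In the *three-parametric* case the control is $h=(\chi,\psi,f)\in\mathcal U=L^2(\Gamma_N)\times H^{1/2}(\Gamma_D)\times L^2(\Omega)$. In the *one-parametric* case $\psi=0$, $f=0$ and $h=\chi\in\mathcal U=L^2(\Gamma_N)$. We set $K_r=\{h:\|h\|_{\mathcal U}\le r\}$.

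We write $\|\cdot\|_s$ for the norm of $H^s(\Omega)$ and $\|\cdot\|=\|\cdot\|_0$. The norm of $H^s(\Gamma_N)$, defined by powers of $1-\Delta_\Gamma$, is $|\cdot|_s$. We also use
$$\|T\|_{*m}=\sup\{(T,\phi):\ \phi\in H^m(\Omega),\ \|\phi\|_m\le1\}\ \ge\ \|T\|_{-m}.$$
Let $\mathbf V$ be the space of solenoidal fields in $\mathbf H_0^1(\Omega)$, and let $\mathcal T=\{S\in H^1(\Omega):S|_{\Gamma_D}=0\}$. Fix $\varrho\in C^\infty(\overline\Omega)$ that is positive outside $\Gamma_N$ and equals $\operatorname{dist}(\cdot,\Gamma_N)$ near $\Gamma_N$. Positive constants $c,C$ never depend on $\mu$, the target or the radius $r$. The sign $\asymp$ denotes two-sided bounds with such constants.

Let $G\phi\in\mathcal T$ solve $-\lambda\Delta S=\phi$ with $\partial_{\mathbf n}S=0$ on $\Gamma_N$. Let $\mathcal S\mathbf F\in\mathbf V$ solve the Stokes problem with force $\mathbf F$. Both operators are symmetric in $L^2$ and map $H^s$ to $H^{s+2}$ for $s\ge0$ [11, 12].

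Denote by $(\mathbf u_h,T_h)$ the solution of (2.1), (2.2) without the convective terms. Then
$$\mathbf u_h=-\mathcal S(\mathbf bT_h),\qquad \nu\|\nabla\mathbf u_h\|^2=-(T_h,\mathbf b\cdot\mathbf u_h). \tag{2.3}$$
In the one-parametric case $T_h$ is harmonic, $\|T_h\|_{3/2}\le C|h|_0$, and
$$(T_h,\phi)=(h,G\phi)_{\Gamma_N}. \tag{2.4}$$

**Lemma 2.1.** *In the one-parametric case,*
$$\|\varrho^mT_h\|\le C_m\|T_h\|_{*m}\le C_m'|h|_{-m-3/2},\qquad m=0,1,2,\dots, \tag{2.5}$$
$$\|\mathbf u_h\|_{2-m}\asymp\|T_h\|_{*m}\asymp|h|_{-m-3/2}\asymp\inf_{\ell\text{ affine}}\|T_h-\ell\|_{-m},\qquad m=1,2. \tag{2.6}$$
*The map $h\mapsto\mathbf u_h\in\mathbf V$ extends to $H^{-5/2}(\Gamma_N)$. If $h$ lies in this space and $\operatorname{rot}\mathbf u_h=0$ on a nonempty open set, then $h=0$.*

*Proof.* The second inequality in (2.5) follows from (2.4) and the trace theorem. Local estimates for harmonic functions on balls of radius $c\varrho$, including boundary balls at $\Gamma_D$, give $\|\varrho^{m+j}\nabla^jT_h\|\le C\|\varrho^mT_h\|$. Hence
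$$\|\varrho^mT_h\|^2\le\|T_h\|_{*m}\|\varrho^{2m}T_h\|_m\le C\|T_h\|_{*m}\|\varrho^mT_h\|,$$
which proves (2.5).

We prove (2.6) by a cycle of inequalities. The bound $\|\mathbf u_h\|_{2-m}\le C\|T_h\|_{*m}$ follows from (2.3), by duality when $m=2$. The next bound is (2.5).

Given $\eta\in H^{m+3/2}(\Gamma_N)$, there is $S$ vanishing near $\Gamma_D$ such that
$$S=\eta,\quad\partial_{\mathbf n}S=0\ \text{ on }\Gamma_N,\qquad \Delta S\in H_0^m(\Omega),\qquad\|S\|_{m+2}\le C|\eta|_{m+3/2}.$$
Indeed, these conditions only prescribe the normal derivatives of orders $0,\dots,m+1$, so the trace theorem applies. Taking $\phi=-\lambda\Delta S$ in (2.4) gives $|h|_{-m-3/2}\le C\|T_h\|_{-m}$.

Similarly, for affine $\ell$ choose a smooth $S_\ell$, linear in $\ell$ and vanishing near $\Gamma_N$, with $S_\ell=0$ and $\partial_{\mathbf n}S_\ell=\ell$ on $\Gamma_D$ and $\Delta S_\ell\in H^2_0(\Omega)$. Green's formula gives $(\ell-T_h,\Delta S_\ell)=\int_{\Gamma_D}\ell^2$. Since $\Gamma_D$ lies in no hyperplane, $\|\ell\|\le C\|T_h-\ell\|_{-m}$. Thus $|h|_{-m-3/2}\le C\|T_h-\ell\|_{-m}$.

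Finally, direct the $x_d$ axis along $\mathbf b$. The curl of the Stokes equation expresses $\partial_jT_h$, $j<d$, through $\Delta\operatorname{rot}\mathbf u_h$. Also $\partial_d^2T_h=-\sum_{j<d}\partial_j^2T_h$. Therefore
$$\nabla^2T_h=P_3(\partial)\operatorname{rot}\mathbf u_h, \tag{2.7}$$
where $P_3$ has order three and constant coefficients. The Nečas inequality states that $\inf_{a\in\mathbb R}\|F-a\|_k\le C\|\nabla F\|_{k-1}$ for every integer $k$ [12]. Applying it twice gives $\inf_\ell\|T_h-\ell\|_{-m}\le C\|\mathbf u_h\|_{2-m}$, which closes the cycle.

The case $m=1$ and (2.7) extend to $H^{-5/2}(\Gamma_N)$ by continuity. If $\operatorname{rot}\mathbf u_h$ vanishes on an open set, then $T_h$ is affine by (2.7) and analyticity. So $h=0$ by (2.6). ∎

**Lemma 2.2.** *For small $r_0>0$ and $h\in K_{r_0}$, problem (2.1), (2.2) has a unique weak solution $(\mathbf u(h),T(h))$. It is an analytic and Lipschitz function of $h$ with values in $\mathbf H^{s+2}\times H^s$. Here $s=1$ in the three-parametric case and $s=3/2$ in the one-parametric case. Moreover,*
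$$\mathbf u(h)=\mathbf u_h+\mathbf u^{(2)}(h)+O(\|h\|_{\mathcal U}^3),\qquad \mathbf u^{(2)}(h)=\mathcal S\big[\mathbf bG(\mathbf u_h\cdot\nabla T_h)-(\mathbf u_h\cdot\nabla)\mathbf u_h\big], \tag{2.8}$$
$$\|\mathbf u(h_2)-\mathbf u(h_1)-\mathbf u_{h_2-h_1}\|_1\le C(\|h_1\|_{\mathcal U}+\|h_2\|_{\mathcal U})\|h_2-h_1\|_{\mathcal U}. \tag{2.9}$$
*Both $\mathbf u(\cdot)$ and $\mathbf u^{(2)}(\cdot)$ are sequentially continuous from the weak topology to the norm topology of $\mathbf V$.*

*Proof.* For $z=(\mathbf u,T)$ the problem reads $z=(\mathbf u_h,T_h)+\mathcal B(z,z)$, where
$$\mathcal B(z,z')=\big(\mathcal S[\mathbf bG(\mathbf u\cdot\nabla T')-(\mathbf u\cdot\nabla)\mathbf u'],\ -G(\mathbf u\cdot\nabla T')\big).$$
This bilinear map is bounded on $\mathbf V\times H^1$ and on $(\mathbf V\cap\mathbf H^{s+2})\times H^s$. The contraction principle gives a small analytic solution branch satisfying (2.8) and (2.9).

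Testing any weak solution with $\mathbf u$ and $T-T_h$ gives $\|\mathbf u\|_1\le C\|T\|_1\le C\|h\|_{\mathcal U}(1+\|\mathbf u\|_1)$. So every weak solution is small and belongs to this branch. The last assertion follows from uniqueness and the compact embedding $H^3\subset H^2$, which allows passage to the limit in the convective terms. ∎

Whenever two controls $h_1,h_2\in K_{r_0}$ with states $(\mathbf u_i,T_i)$ are compared, we write
$$h=h_2-h_1,\qquad\mathbf u=\mathbf u_2-\mathbf u_1,\qquad T=T_2-T_1. \tag{2.10}$$

**Lemma 2.3.** *In the one-parametric case, for small $r_0$,*
$$\|T\|_{*1}\le C\|\mathbf u\|_1,\qquad\|\varrho^2T\|\le C\|\mathbf u\|, \tag{2.11}$$
$$\|\mathbf u\|_1^2\le C\mu^{-2/7}\big(\|\mathbf u\|^2+\mu|h|_0^2\big)\qquad\text{for all }\mu>0. \tag{2.12}$$

*Proof.* Let $m=1,2$. We have $(T-T_h,\phi)=(T_1\mathbf u+T\mathbf u_2,\nabla G\phi)$. For $\phi\in H^m$ the field $\nabla G\phi$ lies in $H^{m+1}\subset L^\infty$, so
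$$\|T-T_h\|_{*m}\le Cr_0(\|\mathbf u\|+\|T\|_{*m}).$$
The momentum equation in divergence form gives
$$\|\mathbf u-\mathbf u_h\|_{2-m}\le Cr_0\|\mathbf u\|+C\|T-T_h\|_{*m}.$$
Using (2.6) and absorbing the small terms, we get $\|T\|_{*m}\le C\|\mathbf u\|_{2-m}$.

The local gradient estimate for $\lambda\Delta T_1=\mathbf u_1\cdot\nabla T_1$ gives $|\nabla T_1|\le C\varrho^{-1-d/2}$. Since $\lambda\Delta T=\mathbf u\cdot\nabla T_1+\mathbf u_2\cdot\nabla T$, it follows that
$$\|\varrho^4\Delta T\|\le C(\|\mathbf u\|+\|\varrho^3\nabla T\|).$$
Integrating $\varrho^6T\Delta T$ by parts then yields $\|\varrho^3\nabla T\|\le C(\|\mathbf u\|+\|\varrho^2T\|)$. As $\varrho^4T\in H_0^1$, we obtain
$$\|\varrho^4T\|_2\le C\|\Delta(\varrho^4T)\|\le C(\|\mathbf u\|+\|\varrho^2T\|).$$
Now $\|\varrho^2T\|^2\le\|T\|_{*2}\|\varrho^4T\|_2$ completes the proof of (2.11).

Finally, $\|\mathbf u\|_1\le C\|\mathbf u\|^{5/7}\|\mathbf u\|_{7/2}^{2/7}$ and $\|\mathbf u\|_{7/2}\le C|h|_0$ give (2.12). ∎

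## 3. Statement of Control Problems

We make the following assumption on the observation region.

(iii) Either $Q=\Omega$, or $Q$ is a nonempty open set with $\overline Q\subset\Omega$.

The functionals $I_1,I_2,I_3$ of [1] have the form $\|\mathcal O\mathbf u-v\|_Y^2$. For $I_1$ and $I_2$, $\mathcal O\mathbf u=\mathbf u|_Q$, with $Y=\mathbf L^2(Q)$ and $Y=\mathbf H^1(Q)$ respectively. For $I_3$, $\mathcal O\mathbf u=\operatorname{rot}\mathbf u|_Q$ and $Y$ is the corresponding $L^2$ space. Put
$$y(h)=\mathcal O\mathbf u(h),\qquad Ah=\mathcal O\mathbf u_h,\qquad B(h)=\mathcal O\mathbf u^{(2)}(h).$$

A closed convex set $K$ is called *admissible* if $0\in K\subset K_{r_0}$. For a target $v\in Y$ and $\mu>0$ we study the problem
$$J_v(h)=\tfrac12\|y(h)-v\|_Y^2+\tfrac\mu2\|h\|_{\mathcal U}^2\longrightarrow\inf,\qquad h\in K. \tag{3.1}$$
In the notation of [1], $\mu_l/\mu_0=\mu$ for every control present. By Lemma 2.2 a minimizer exists. Minimizers are always understood to be global. We are interested in two mutually exclusive properties.

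**Nonuniqueness, $\mathrm N(K,R)$.** Some target with $\|v\|_Y\le R$ has two minimizers $h_1,h_2$ with $y(h_1)\ne y(h_2)$.

**Stability, $\mathrm S(K,R)$.** For any targets with $\|v_1\|_Y,\|v_2\|_Y\le R$ and any corresponding minimizers,
$$\|y(h_1)-y(h_2)\|_Y\le2\|v_1-v_2\|_Y,\qquad\sqrt\mu\,\|h_1-h_2\|_{\mathcal U}\le\|v_1-v_2\|_Y. \tag{3.2}$$

Stability includes uniqueness. Nonuniqueness rules out every stability estimate of the type proved in [1], whatever its constants or exponents.

We first reduce stability to an estimate of a quadratic form, using the adjoint state as in [1]. For $h_1\in K_{r_0}$ and $w\in Y$, define $(\xi,\theta)\in\mathbf V\times\mathcal T$ by
$$\begin{gathered}\nu(\nabla\mathbf z,\nabla\xi)+((\mathbf u_1\cdot\nabla)\mathbf z+(\mathbf z\cdot\nabla)\mathbf u_1,\xi)+(\mathbf z\cdot\nabla T_1,\theta)=(w,\mathcal O\mathbf z)_Y\quad\forall\mathbf z\in\mathbf V,\\ \theta=G(\mathbf u_1\cdot\nabla\theta-\mathbf b\cdot\xi).\end{gathered} \tag{3.3}$$
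This system is an $O(r_0)$ perturbation of an invertible triangular system. We now fix $r_0$ so small that it is uniformly invertible and Lemmas 2.2 and 2.3 hold. Elliptic regularity gives
$$\|\xi\|_1+\|\theta\|_3\le C\|w\|_Y,\qquad\text{and, for }I_1,\quad\|\xi\|_2+\|\theta\|_4\le C\|w\|_Y. \tag{3.4}$$
Set
$$q(\mathbf u,T)=(\mathbf u\otimes\mathbf u,\nabla\xi)+(T\mathbf u,\nabla\theta).$$

The first-order Taylor remainder of the state at $h_1$ lies in $\mathbf V\times\mathcal T$. It solves the linearized equations with sources $-(\mathbf u\cdot\nabla)\mathbf u$ and $-\mathbf u\cdot\nabla T$, in the notation (2.10). Testing with $(\xi,\theta)$ gives
$$(w,\,y(h_2)-y(h_1)-y'(h_1)h)_Y=q(\mathbf u,T). \tag{3.5}$$
In the one-parametric case the same calculation gives
$$(w,y'(h_1)h)_Y=(\theta,h)_{\Gamma_N}. \tag{3.6}$$
When $h_1=0$ we call $(\xi,\theta)$ the adjoint pair of $w$ *at rest*. For this pair (3.5) implies
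$$(w,B(h))_Y=q(\mathbf u_h,T_h). \tag{3.7}$$

Let $h_i$ minimize $J_{v_i}$, $i=1,2$, and take $w=y(h_1)-v_1$. Comparison with the zero control gives $\|w\|_Y\le\|v_1\|_Y$ and $\sqrt\mu\|h_i\|_{\mathcal U}\le\|v_i\|_Y$. With $\mathcal E_\mu^2=\|\mathcal O\mathbf u\|_Y^2+\mu\|h\|_{\mathcal U}^2$, identity (3.5) yields
$$J_{v_1}(h_2)-J_{v_1}(h_1)=J'_{v_1}(h_1)h+\tfrac12\mathcal E_\mu^2+q(\mathbf u,T),\qquad J'_{v_1}(h_1)h\ge0. \tag{3.8}$$
Suppose that the right-hand side is at least $\frac14\mathcal E_\mu^2$ whenever $\|v_1\|_Y,\|v_2\|_Y\le R$. Interchanging the indices and adding, we get $(v_2-v_1,\mathcal O\mathbf u)_Y\ge\frac12\mathcal E_\mu^2$. This implies (3.2). In particular,
$$|q(\mathbf u,T)|\le\tfrac14\mathcal E_\mu^2\ \text{ for all such pairs}\quad\Longrightarrow\quad\mathrm S(K,R). \tag{3.9}$$

We turn to nonuniqueness. Let $E\subset\mathcal U$ be a closed subspace and $K=E\cap K_r$ with $0<r\le r_0$. For $e_1,e_2\in E$ put
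$$\begin{gathered}\mathcal C_E=\{Ag+B(g_0):\ g,g_0\in E,\ Ag_0=0\},\\ D=\operatorname{dist}\big(B(e_1)+B(e_2),\,\mathcal C_E\big),\qquad M=\sum_{i=1}^2\big(\|Ae_i\|_Y^2+\mu\|e_i\|_{\mathcal U}^2\big).\end{gathered} \tag{3.10}$$
Assume $D>0$, set $R=2M/D$, and suppose that $\mathrm N(K,R)$ fails. The function
$$\Phi(v)=\max_{h\in K}\big[(v,y(h))_Y-J_0(h)\big]=\tfrac12\|v\|_Y^2-\min_KJ_v$$
is convex and continuous, and $\Phi(0)=0$. If $h_v$ denotes any minimizer of $J_v$, then for $z\in Y$ and $t>0$,
$$(z,y(h_v))_Y\le\frac{\Phi(v+tz)-\Phi(v)}t\le(z,y(h_{v+tz}))_Y.$$
Every weak limit point of $h_{v+tz}$ as $t\to0$ minimizes $J_v$. Hence $\Phi$ has the Gateaux derivative $y(h_v)$ at each $v$ with $\|v\|_Y\le R$.

For small $s>0$ let $\bar y_s$ and $\bar J_s$ be the averages of $y$ and $J_0$ over the four controls $\pm se_1,\pm se_2\in K$. Then
$$\bar y_s=\tfrac{s^2}2\big(B(e_1)+B(e_2)\big)+O(s^3),\qquad\bar J_s=\tfrac{s^2}4M+O(s^3),$$
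and $\Phi(v)-(v,\bar y_s)_Y\ge-\bar J_s$ for all $v$. Let $v_s$ minimize the strongly convex function
$$\Phi(v)-(v,\bar y_s)_Y+\bar J_s\|v\|_Y^2/R^2.$$
Comparison with $v=0$ gives $\|v_s\|_Y\le R$. Thus $g_s=h_{v_s}$ satisfies $y(g_s)=\bar y_s-2\bar J_sv_s/R^2$. Consequently
$$\|y(g_s)-\bar y_s\|_Y\le2\bar J_s/R,\qquad J_0(g_s)=(v_s,y(g_s))_Y-\Phi(v_s)\le\bar J_s. \tag{3.11}$$

The second inequality shows that $\sqrt2g_s/s$ is bounded. Along a sequence $s\to0$ it converges weakly to some $g_0\in E$. Since $y(g_s)=O(s^2)$, we have $Ag_0=0$. By Lemma 2.2,
$$2s^{-2}y(g_s)=A(2s^{-2}g_s)+B(g_0)+o(1).$$
The first inequality in (3.11) now gives $D\le M/R=D/2$. This contradiction proves the following criterion.

**Theorem 3.1.** *Let (i)–(iii) hold, and let $D>0$ in (3.10). Then $\mathrm N(E\cap K_r,\,2M/D)$ holds for every $r\in(0,r_0]$.*

In the one-parametric case $A$ is injective by Lemma 2.1, so $\mathcal C_E=AE$. Suppose that $w\perp AE$, $h\in E$ and $(w,B(h))_Y\neq0$. Taking $e_1=h$ and $e_2=0$, we obtain $\mathrm N(E\cap K_r,R)$ with
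$$R=2\|w\|_Y\,\frac{\|Ah\|_Y^2+\mu|h|_0^2}{|(w,B(h))_Y|}. \tag{3.12}$$

## 4. Control Problems for General Convex Sets

We need two lemmas. The first supplies the directions $w$ used in the examples.

**Lemma 4.1.** *Let $x_i$ be finitely many distinct points of $\Gamma_N$, and let $\tau_i$ be tangent vectors at these points. There is $w\in Y$ whose adjoint pair at rest satisfies $\nabla\theta(x_i)=\tau_i$.*

*Proof.* If $h\in H^{-5/2}(\Gamma_N)$ annihilates all the traces $\theta|_{\Gamma_N}$, then $\mathcal O\mathbf u_h=0$ by (3.6). So $h=0$ by Lemma 2.1. The traces are therefore dense in $H^{5/2}(\Gamma_N)\subset C^1(\Gamma_N)$. Their tangential gradients at the points $x_i$ form a dense subspace of a finite-dimensional space, and hence fill it. Finally, $\partial_{\mathbf n}\theta=0$ on $\Gamma_N$. ∎

The second lemma is a logarithmic continuation estimate. Estimates of this kind are classical (see [13, 14]). We give a proof because the exact exponent is needed.

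**Lemma 4.2.** *In the one-parametric case, if $|h|_0\le1$ and $\|Ah\|_Y\le\varepsilon\le1/2$, then $\|\mathbf u_h\|_1\le C(\log(1/\varepsilon))^{-5/2}$.*

*Proof.* By approximation we may take $h$ smooth. Put $\Omega_t=\{x\in\Omega:\operatorname{dist}(x,\Gamma)>t\}$ for $0\le t\le t_0$, with $t_0$ small. For harmonic $F$ and each component $\Sigma$ of $\partial\Omega_t$, the Rellich identity gives
$$\Big|\int_\Sigma\big(|\nabla F|^2-2|\partial_{\mathbf n}F|^2\big)\Big|\le C\int_{\Omega_t}|\nabla F|^2. \tag{4.1}$$
In particular, $\|\nabla T_h\|_{L^2(\Gamma)}\le C$.

By (2.7) and interior estimates for harmonic functions, $|\nabla^2T_h|\le C\varepsilon$ on a fixed ball in $Q$. Let $\ell$ be the affine Taylor polynomial of $T_h$ at its center, and put $W=T_h-\ell$. Then $|W|\le C\varepsilon$ on this ball, and $\|W\|_1+\|\nabla W\|_{L^2(\Gamma)}\le C$. The three-ball inequality [13] propagates smallness to compact subsets with a Hölder exponent. So for a fixed $\gamma>0$,
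$$|W|+|\nabla W|\le C\varepsilon^\gamma\quad\text{on }\overline{\Omega}_{t_0}.$$

We may assume that $F=\nabla W$ is not identically zero. Set
$$a(t)=\int_{\partial\Omega_t}|F|^2>0,\qquad\mathcal D(t)=\int_{\Omega_t}|\nabla F|^2=\int_{\partial\Omega_t}F\cdot\partial_{\mathbf n}F,\qquad\mathcal N=\mathcal D/a.$$
We have $a'=-2\mathcal D+O(a)$. By (4.1) and the Cauchy–Schwarz inequality, $\mathcal D'\le-2\mathcal D^2/a+C\mathcal D$. Hence $\mathcal N'\le C\mathcal N$, so $e^{-Ct}\mathcal N$ is nonincreasing. It follows that
$$\int_0^t\mathcal N\ge c_0t\int_0^{t_0}\mathcal N,\qquad c_0=e^{-Ct_0}/t_0.$$
Since $\log(a(0)/a(t))=2\int_0^t\mathcal N+O(1)$, we obtain
$$a(t)\le Ca(0)^{1-c_0t}a(t_0)^{c_0t}\le C\varepsilon^{ct}.$$
Two applications of Hardy's inequality now give
$$\|W\|_{-1}^2\le C\|\operatorname{dist}(\cdot,\Gamma)W\|^2\le C\varepsilon^{2\gamma}+C\int_0^{t_0}t^4a(t)\,dt\le C(\log(1/\varepsilon))^{-5}.$$
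It remains to apply (2.6). ∎

Consider first the one-parametric problem. Define
$$\omega(\mu)=\begin{cases}1,&Q=\Omega,\ \text{functional }I_2\text{ or }I_3,\\ \mu^{2/7},&Q=\Omega,\ \text{functional }I_1,\\ \mu\log^5(1/\mu),&\overline Q\subset\Omega,\ \text{any of the three functionals}.\end{cases} \tag{4.2}$$

*Choice of the control set.* The function $\mathbf b\cdot\mathbf n$ has zero mean on each boundary component, so $\mathbf b$ is tangent to $\Gamma_N$ at some point $x_0$. By Lemma 4.1 we can fix $w$ whose adjoint pair at rest has $\nabla\theta(x_0)=-\mathbf b$. Put
$$E=\{h\in L^2(\Gamma_N):(h,\theta)_{\Gamma_N}=0\}.$$
This is a closed hyperplane, and $w\perp AE$ by (3.6).

The field $\mathbf F=\nabla\theta+\mathbf b$ belongs to $\mathbf H^2\subset\mathbf C(\overline\Omega)$ and vanishes at $x_0$. By (3.7) and the energy identity (2.3),
$$(w,B(h))_Y=\nu\|\nabla\mathbf u_h\|^2+(\mathbf u_h\otimes\mathbf u_h,\nabla\xi)+(T_h,\mathbf u_h\cdot\mathbf F). \tag{4.3}$$

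Let $h$ be supported in $|x-x_0|<\delta$. Take a cutoff $0\le\zeta\le1$ equal to one for $|x-x_0|\le2\delta$ and to zero for $|x-x_0|\ge3\delta$. By (2.6),
$$|(T_h,\zeta\mathbf u_h\cdot\mathbf F)|\le C\|\mathbf u_h\|_1\big(\sup|\zeta\mathbf F|\,\|\mathbf u_h\|_1+C_\delta\|\mathbf u_h\|_{L^4}\big).$$
Near $\operatorname{supp}h$, the function $G((1-\zeta)\phi)$ is harmonic with zero Neumann data. Its local $H^3$ norm is thus at most $C_\delta\|\phi\|$. Hence (2.4) gives
$$\|(1-\zeta)T_h\|\le C_\delta|h|_{-5/2}\le C_\delta\|\mathbf u_h\|_1.$$
The second term in (4.3) is bounded in absolute value by $C\|\mathbf u_h\|_{L^4}^2$, and $\|\mathbf u_h\|_{L^4}\le C\|\mathbf u_h\|^{1/4}\|\mathbf u_h\|_1^{3/4}$. We fix $\delta$ small and apply Young's inequality and (2.6). For all $h$ with this support we get
$$(w,B(h))_Y\ge c|h|_{-5/2}^2-C|h|_{-7/2}^2. \tag{4.4}$$

*Choice of the flux.* For a large integer $n$ we impose the following linear conditions on $h$. First, $h\in E$. Second, $h$ is orthogonal to all eigenfunctions of $-\Delta_\Gamma$ on $\Gamma_N$ with eigenvalues at most $n^2$. By Weyl's law these are $O(n^{d-1})$ conditions, and they imply
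$$|h|_{-7/2}\le n^{-1}|h|_{-5/2}\le n^{-7/2}|h|_0. \tag{4.5}$$

If $\overline Q\subset\Omega$, we add a third group of conditions. Since $\nu\Delta^2\mathbf u_h=-\nabla(\mathbf b\cdot\nabla T_h)$, we have $\Delta^3\mathbf u_h=0$. Interior analyticity gives $|\partial^\alpha\mathbf u_h|\le C^{|\alpha|+1}\alpha!\,\|\mathbf u_h\|$ near $\overline Q$. Cover $\overline Q$ by a fixed finite family of sufficiently small balls. We require that the Taylor polynomials of $\mathbf u_h$ of degree $n$ vanish at their centers. Then
$$\|\mathbf u_h\|_{H^1(Q)}\le Ce^{-n}|h|_0. \tag{4.6}$$
These polynomials are annihilated by $\Delta^3$, which maps the polynomials of degree at most $n$ onto those of degree at most $n-6$. So we have again imposed only $O(n^{d-1})$ conditions.

In a chart inside $|x-x_0|<\delta$, take the span of at least $ck^{d-1}$ disjoint translates of a fixed bump rescaled to width $1/k$. On this space $|h|_1\le Ck|h|_0$. By interpolation, $|h|_{-5/2}\ge ck^{-5/2}|h|_0$.

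Let $k$ be a sufficiently large fixed multiple of $n$. Then this space contains an $h$ with $|h|_0=1$ that satisfies all our conditions. For large $n$, (4.4) and (4.5) give $(w,B(h))_Y\ge cn^{-5}$. Thus the radius (3.12) satisfies
$$R\le Cn^5\big(\|Ah\|_Y^2+\mu\big).$$
By (2.6), (4.5) and (4.6), in the three cases of (4.2) the quantity $\|Ah\|_Y^2$ is at most $Cn^{-5}$, $Cn^{-7}$ and $Ce^{-2n}$. We choose, respectively, $n$ fixed, $n=\lceil\mu^{-1/7}\rceil$ and $n=\lceil\log(1/\mu)\rceil$. In each case $R\le C\omega(\mu)$.

*Stability below the threshold.* Let $K$ be any admissible set. Consider minimizers for two targets of norm at most $\omega(\mu)$, with the notation of (3.8). By (3.4) and (2.11),
$$|q(\mathbf u,T)|\le C\|\xi\|_1\|\mathbf u\|_1^2+C\|\theta\|_3\|T\|_{*1}\|\mathbf u\|_1\le C\|v_1\|_Y\|\mathbf u\|_1^2.$$
If we show that $\|\mathbf u\|_1^2\le C\mathcal E_\mu^2/\omega(\mu)$, then (3.9) gives $\mathrm S(K,c\omega(\mu))$ for small $c$.

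In the first case of (4.2) this bound holds because $\|\operatorname{rot}\mathbf u\|=\|\nabla\mathbf u\|$ on $\mathbf V$. In the second case it is (2.12).

In the third case $|h_i|_0\le\omega(\mu)/\sqrt\mu\le C\mu^{1/4}$. Put $\Lambda=\mathcal E_\mu/\sqrt\mu\ge|h|_0$, which we may assume positive. By (2.9),
$$\|\mathbf u-\mathbf u_h\|_1\le C\mu^{1/4}\Lambda,\qquad\|Ah\|_Y\le C\mu^{1/4}\Lambda.$$
Lemma 4.2 applied to $h/\Lambda$ gives $\|\mathbf u\|_1\le C\Lambda(\log(1/\mu))^{-5/2}$, as required. This proves the following theorem.

**Theorem 4.3.** *Let (i)–(iii) hold, let the heat flux be the only control, and let $\omega$ be given by (4.2). There are constants $c,C,\mu_*>0$ and a closed hyperplane $E\subset L^2(\Gamma_N)$ such that, for all $0<\mu\le\mu_*$:*

(a) *$\mathrm N(E\cap K_r,\,C\omega(\mu))$ holds for every $r\in(0,r_0]$;*

(b) *$\mathrm S(K,\,c\omega(\mu))$ holds for every admissible $K$.*

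We pass to the three-parametric problem. Here (3.4) and Lemma 2.2 give
$$|q(\mathbf u,T)|\le C\|v_1\|_Y\|\mathbf u\|\big(\|\mathbf u\|_{L^\infty}+\|T\|\big)\le C\|v_1\|_Y\|\mathbf u\|\,\|h\|_{\mathcal U}.$$
We always have $\|\mathbf u\|\le C\|h\|_{\mathcal U}$, and $\|\mathbf u\|\le C\|\mathcal O\mathbf u\|_Y$ if $Q=\Omega$. So (3.9) yields $\mathrm S(K,c\mu)$ in general and $\mathrm S(K,c\sqrt\mu)$ for $Q=\Omega$. We now construct examples of these two orders.

*The case $Q=\Omega$.* Let $h_0$ be the control with $T_{h_0}=\mathbf b\cdot x$. Its buoyancy force is a gradient, so $\mathbf u_{h_0}=0$ and $B(h_0)=0$. For a flux control $g$, formula (2.8) gives
$$B(h_0+tg)=t\,\mathcal O\mathcal L\mathbf u_g+t^2B(g),\qquad\mathcal L\mathbf u=\mathcal S\big(\mathbf bG(\mathbf b\cdot\mathbf u)\big).$$
The operator $\mathcal L$ is compact on $\mathbf V$. For $g\ne0$ we have $\mathbf b\cdot\mathbf u_g\ne0$ by (2.3) and Lemma 2.1. Therefore
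$$\nu(\nabla\mathcal L\mathbf u_g,\nabla\mathbf u_g)=(G(\mathbf b\cdot\mathbf u_g),\mathbf b\cdot\mathbf u_g)>0.$$
If every $\mathbf u_g\neq0$ were an eigenvector, $\mathcal L$ would be a positive multiple of the identity on an infinite-dimensional space. This is impossible for a compact operator. So we can fix $g$ with $\mathcal L\mathbf u_g\notin\mathbb R\mathbf u_g$.

Let $E=\operatorname{span}\{h_0,g\}$. Then $\mathcal C_E=\mathbb R\,Ag$. Take $e_1=h_0+\sqrt\mu\,g$ and $e_2=0$. Since $\mathcal O$ is injective on $\mathbf V$, we have $D\ge c\sqrt\mu$ for small $\mu$, while $M\le C\mu$. Theorem 3.1 gives $\mathrm N(E\cap K_r,C\sqrt\mu)$.

*The case $\overline Q\subset\Omega$.* Fix a nonzero $\phi\in C_c^\infty(\{|x|<1\})$ and put
$$\mathbf U=\nabla(\mathbf b\cdot\nabla\phi)-\mathbf b\Delta\phi\ne0,\qquad\Theta=-\nu\Delta^2\phi.$$
Then $\operatorname{div}\mathbf U=0$ and $-\nu\Delta\mathbf U+\nabla(\nu\mathbf b\cdot\nabla\Delta\phi)=-\mathbf b\Theta$. The vector $\mathbf m=\int\Theta\mathbf U$ is nonzero, because $\mathbf b\cdot\mathbf m=-\nu\int|\nabla\mathbf U|^2$.

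Choose distinct points $x_1,x_2,x_3\in\Gamma_N$ at which $\mathbf m$ is not normal to $\Gamma_N$. By Lemma 4.1 there are $w_j$ with $\mathbf m\cdot\nabla\theta_j(x_i)=\delta_{ij}$. Put $z_i=x_i-2\varepsilon\mathbf n(x_i)$, where $\mathbf n$ is the outer normal. Let $a_i$ be the purely distributed control with
$$T_{a_i}=\Theta\big((x-z_i)/\varepsilon\big),\qquad\mathbf u_{a_i}=\varepsilon^2\mathbf U\big((x-z_i)/\varepsilon\big).$$
For small $\varepsilon$ these three states have disjoint supports in $\Omega\setminus\overline Q$. Hence $Aa_i=0$, and $B(\sum s_ia_i)=\sum s_i^2B(a_i)$ by (2.8). By (3.7),
$$(w_j,B(a_i))_Y=\varepsilon^{d+2}(\delta_{ij}+o(1))+O(\varepsilon^{4+d/2}).$$
Since $d<4$, we can fix $\varepsilon$ so that the three vectors $B(a_i)$ are linearly independent.

Take $e_1=a_1+a_3$, $e_2=a_2+a_3$ and $E=\operatorname{span}\{e_1,e_2\}$. In the basis $B(a_i)$, the set $\mathcal C_E$ is the closed cone $\{(s_1^2,s_2^2,(s_1+s_2)^2)\}$. It does not contain $B(e_1)+B(e_2)=(1,1,2)$. So $D$ is a positive constant, $M=C\mu$, and Theorem 3.1 applies. We have obtained the following result.

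**Theorem 4.4.** *Let (i)–(iii) hold in the three-parametric problem with any of the functionals $I_1,I_2,I_3$. Put $\omega(\mu)=\sqrt\mu$ if $Q=\Omega$, and $\omega(\mu)=\mu$ if $\overline Q\subset\Omega$. There are constants $c,C,\mu_*>0$ and a two-dimensional subspace $E\subset\mathcal U$ for which assertions* (a) *and* (b) *of Theorem 4.3 hold for all $0<\mu\le\mu_*$.*

## 5. Control Problem for a Ball of Heat Fluxes

The preceding examples use linear constraints on the controls. We now consider the one-parametric problem with $K=K_r$, the functional $I_1$ and $Q=\Omega$. To use (3.12) with $E=L^2(\Gamma_N)$ we need $\theta=0$ on $\Gamma_N$. This removes the leading effect exploited in (4.3), so we compute the next one by means of a boundary layer.

Place the origin at a point of $\Gamma_N$, with the $x_d$ axis along the inner normal, and write $\mathbf b=(\mathbf b',b_d)$. The normal line to a closed hypersurface takes every direction. We may therefore choose the point so that
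$$\mathbf b'=0\ \text{ if }d=3,\qquad b_1b_2\ne0\ \text{ if }d=2.$$

Let $H_0\neq0$ be a real function on $\mathbb R^{d-1}$ with $\widehat H_0\in C_c^\infty(\mathbb R^{d-1}\setminus\{0\})$. In the half-space $\{X=(X',t):t>0\}$ define $H$ and $\mathbf U=(\mathbf U',U_d)$ by their Fourier transforms in $X'$:
$$\widehat H=e^{-|\kappa|t}\widehat H_0,\qquad\widehat U_d=-\frac{t^2}{8\nu}\Big(b_d-\frac{i\,\mathbf b'\cdot\kappa}{|\kappa|}\Big)\widehat H,\qquad\widehat{\mathbf U}'=\frac{i\kappa}{|\kappa|^2}\,\partial_t\widehat U_d. \tag{5.1}$$
Then $H$ is harmonic, $\operatorname{div}\mathbf U=0$, and $\mathbf U=0$ for $t=0$.

Since $\mathbf b'$ is parallel to $\kappa$, the tangential components of $-\nu\Delta\mathbf U+\nabla P=-\mathbf bH$ define a pressure $P$. The normal component reduces to $\nu\Delta^2U_d=-\partial_t(\mathbf b\cdot\nabla H)$. It holds because
$$(\partial_t^2-|\kappa|^2)^2\big(t^2e^{-|\kappa|t}\big)=8|\kappa|^2e^{-|\kappa|t}.$$
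The functions $H,\mathbf U,P$ and all their derivatives decay rapidly.

Let $X=\Psi(x)$ be boundary normal coordinates with $t=\varrho(x)$, $\Psi(0)=0$ and $D\Psi(0)=I$. Let $0\le\zeta\le1$ be a radial cutoff supported in this chart and equal to one near the origin. For large $k$ put
$$\widetilde T_k=\zeta H(k\Psi),\qquad\widetilde{\mathbf u}_k=k^{-2}\zeta\mathbf U(k\Psi),\qquad\widetilde p_k=k^{-1}\zeta P(k\Psi).$$
Define the flux $h_k$ by $h_k\,d\sigma=-\lambda k\zeta\,(\partial_tH)(kX',0)\,dX'$, where $d\sigma$ is surface measure. The assumption on the spectrum of $H_0$ gives
$$|h_k|_s\le C_sk^{s+(3-d)/2}\quad(s\in\mathbb R),\qquad\text{and hence}\quad\|\mathbf u_{h_k}\|\le Ck^{-2-d/2}. \tag{5.2}$$

**Lemma 5.1.** *As $k\to\infty$,*
$$\|\mathbf u_{h_k}-\widetilde{\mathbf u}_k\|+\|\varrho^2(T_{h_k}-\widetilde T_k)\|=o(k^{-2-d/2}).$$

*Proof.* In the coordinates $X$, the coefficients of the weak equations differ from the flat ones by $O(|X|)$. Terms containing $\nabla\zeta$ decay faster than any power of $k$. The energy estimate for $e=T_{h_k}-\widetilde T_k\in\mathcal T$ therefore gives $\|e\|_1\le Ck^{-d/2}$. By (2.5) and (5.2), $\|\varrho^3e\|\le Ck^{-3-d/2}$.

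For small $a>0$, the Poincaré inequality on normal segments of length $2a$ gives
$$\|\varrho^je\|\le C\big(a^{j+1}\|e\|_1+a^{j-3}\|\varrho^3e\|\big),\qquad j=1,2.$$
With $a=k^{-3/4}$ we obtain $\|\varrho^je\|=o(k^{-j-d/2})$ for $j=1,2$.

Put $\mathbf z=\mathbf u_{h_k}-\widetilde{\mathbf u}_k\in\mathbf H_0^1$. We use Hardy's inequality in the form $\|F\|_{-1}\le C\|\varrho F\|$. The residual of $(\widetilde{\mathbf u}_k,\widetilde p_k,\widetilde T_k)$ in the Stokes equation is $O(k^{-2-d/2})$ in $\mathbf H^{-1}$, and $\|\operatorname{div}\widetilde{\mathbf u}_k\|=O(k^{-2-d/2})$. The Stokes estimate yields
$$\|\mathbf z\|_1\le C\|\varrho e\|+Ck^{-2-d/2}=o(k^{-1-d/2}).$$
By duality, (2.5) and (5.2), we also have
$$\|\mathbf z\|_{-1}\le C\|T_{h_k}\|_{*3}+C\|\varrho\widetilde{\mathbf u}_k\|\le Ck^{-3-d/2}.$$
The lemma follows from $\|\mathbf z\|^2\le\|\mathbf z\|_1\|\mathbf z\|_{-1}$. ∎

We shall construct adjoint pairs at rest $(\xi_k,\theta_k)$, corresponding to $w_k=-\nu\Delta\xi_k$, with the following properties:
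$$\theta_k|_{\Gamma_N}=0,\qquad|\nabla\xi_k|+\varrho^{-2}|\nabla\theta_k|\le C,\qquad\lim_{k\to\infty}k^{4+d}q_k(\widetilde{\mathbf u}_k,\widetilde T_k)\ne0. \tag{5.3}$$
Here $q_k$ is the form $q$ associated with $(\xi_k,\theta_k)$. Given such pairs, $w_k$ is orthogonal to the range of $A$. Lemma 5.1 and (3.7) give $|(w_k,B(h_k))|\ge ck^{-4-d}$. By (3.12) and (5.2), $\mathrm N(K_r,R)$ then holds with
$$R\le C\|w_k\|\,(1+\mu k^7). \tag{5.4}$$

*The case $d=3$.* For $\phi\in C_c^\infty(\{t>0\})$ put
$$\Xi=(\partial_2\phi,-\partial_1\phi,0),\qquad\xi_k(x)=k^{-1}\Xi(kx).$$
For large $k$ the field $\xi_k$ belongs to $\mathbf V$. Since $\mathbf b\cdot\xi_k=0$, we have $\theta_k=0$. Also $|\nabla\xi_k|\le C$ and $\|w_k\|\le Ck^{-1/2}$. The limit in (5.3) equals
$$\int\mathbf U\otimes\mathbf U:\nabla\Xi=-\int\phi\,Z,\qquad Z=\partial_1(\mathbf U\cdot\nabla U_2)-\partial_2(\mathbf U\cdot\nabla U_1).$$
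So it suffices to choose $H_0$ with $Z\not\equiv0$.

Write $H_0=\Delta'F$, where primes denote differentiation in $X'$, and put $\beta=b_3/(8\nu)$. By (5.1),
$$U_3=-\beta t^2\Delta'F+O(t^3),\qquad\mathbf U'=\nabla'\Pi,\qquad\Pi=2\beta tF+O(t^2).$$
Since $(\mathbf U\cdot\nabla)\mathbf U'=\frac12\nabla'|\mathbf U'|^2+U_3\nabla'\partial_t\Pi$, we get
$$Z=-2\beta^2t^2\big(\partial_1\Delta'F\,\partial_2F-\partial_2\Delta'F\,\partial_1F\big)+O(t^3).$$
For $F=\cos X_1+\cos2X_2$ the bracket equals $6\sin X_1\sin2X_2$. Multiply this $F$ by $\eta(\varepsilon X')$, where $\eta$ is real, $\widehat\eta\in C_c^\infty$ and $\eta(0)=1$. For small $\varepsilon$ the resulting $H_0$ has the required spectrum, and still $Z\not\equiv0$. This establishes (5.3).

*The case $d=2$.* Put $n=\lfloor\frac12\log_2k\rfloor$ and $\nabla^\perp=(\partial_2,-\partial_1)$. Define
$$a_k(x)=\frac1n\sum_{j=1}^n\zeta(2^jx),\qquad\phi_k=\varrho^4a_k,\qquad\xi_k=\nabla^\perp\Delta\phi_k,\qquad\theta_k=\lambda^{-1}\,\mathbf b\cdot\nabla^\perp\phi_k.$$
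Then $\xi_k\in\mathbf V$, $\lambda\Delta\theta_k=\mathbf b\cdot\xi_k$, and $\theta_k=\partial_{\mathbf n}\theta_k=0$ on $\Gamma$. So $(\xi_k,\theta_k)$ is the adjoint pair at rest of $w_k$.

We have $0\le a_k\le1$, $\|a_k\|\le C/n$, and $a_k=1$ for $|x|\le ck^{-1/2}$. For $m\ge1$, $|\nabla^ma_k|\le C_mn^{-1}|x|^{-m}$. Since $\varrho\le|x|$ on the support, it follows that
$$|\nabla^m\phi_k|\le C\varrho^{4-m}\quad(m\le4),\qquad|\nabla^5\phi_k|\le Ca_k+\frac{C}{n|x|}\mathbf 1_{\{|x|\ge ck^{-1/2}\}}.$$
These inequalities give the pointwise bound in (5.3), and also $\|w_k\|\le C(\log k)^{-1/2}$.

After rescaling, $k^4\phi_k(X/k)\to t^4$ locally with all derivatives. By dominated convergence, the limit in (5.3) is
$$24\int U_1U_2+\frac{12b_1}\lambda\int t^2HU_2.$$
By (5.1), $\widehat U_1\overline{\widehat U_2}$ is purely imaginary, so the first integral vanishes. By Plancherel's theorem the second term equals
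$$-\frac{3b_1b_2}{2\nu\lambda}\int t^4H^2\ne0.$$
So (5.3) holds in this case too.

Taking $k=\mu^{-1/7}$ in (5.4), we obtain $\mathrm N(K_r,C\omega_d(\mu))$, where
$$\omega_2(\mu)=(\log(1/\mu))^{-1/2},\qquad\omega_3(\mu)=\mu^{1/14}. \tag{5.5}$$

*Stability below the threshold.* We return to the notation of (3.8). By (3.6), optimality of $h_1$ on the ball implies that $\theta=-\tilde\mu h_1$ on $\Gamma_N$ for some $\tilde\mu\ge\mu$, with $\tilde\mu=\mu$ unless $|h_1|_0=r$. If $|h_1|_0=r$, then $2(h_1,h)_{\Gamma_N}+|h|_0^2\le0$. In either case $J'_{v_1}(h_1)h\ge\frac12(\tilde\mu-\mu)|h|_0^2$, so
$$J_{v_1}(h_2)-J_{v_1}(h_1)\ge\tfrac12\mathcal E_{\tilde\mu}^2+q(\mathbf u,T). \tag{5.6}$$
Interpolation and (3.4) give
$$|\theta|_{5/2}\le|\theta|_0^{2/7}|\theta|_{7/2}^{5/7}\le C\tilde\mu^{2/7}\|w\|^{5/7}. \tag{5.7}$$

By (3.3), $\partial_{\mathbf n}\theta=\Delta\theta=0$ on $\Gamma_N$. Fix $g\in C_c^\infty(\mathbb R)$ with $g(s)=1+s^2/2$ near zero. In normal coordinates let $\theta_\Gamma$ be $g(\varrho\sqrt{-\Delta_\Gamma})(\theta|_{\Gamma_N})$, multiplied by a cutoff in $\varrho$ equal to one near zero. Expansion in eigenfunctions gives
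$$\|\theta_\Gamma\|_3\le C|\theta|_{5/2},\qquad\|\theta_\Gamma\|_4\le C|\theta|_{7/2}.$$
The function $\theta_0=\theta-\theta_\Gamma$ vanishes on $\Gamma_N$ together with its derivatives of orders one and two. Thus, near $\Gamma_N$,
$$\varrho^{-2}\nabla\theta_0(x',\varrho)=\int_0^1(1-s)\,(\partial_\varrho^2\nabla\theta_0)(x',s\varrho)\,ds.$$
By Minkowski's inequality, $\|\varrho^{-2}\nabla\theta_0\|_1\le C\|\theta_0\|_4\le C\|w\|$.

From (2.11), (5.7) and (2.12) with $\tilde\mu$ in place of $\mu$, we obtain
$$|(T\mathbf u,\nabla\theta_\Gamma)|\le C\|\theta_\Gamma\|_3\|\mathbf u\|_1^2\le C\|w\|^{5/7}\mathcal E_{\tilde\mu}^2. \tag{5.8}$$

Let $p=6$ if $d=3$, and $p=\log(1/\mu)\ge6$ if $d=2$. With constants independent of $p$, the Sobolev and Gagliardo–Nirenberg inequalities give
$$\|F\|_{L^p}\le C\sqrt p\,\|F\|_1,\qquad\|\mathbf u\|_{L^{2p/(p-2)}}\le C\|\mathbf u\|^{1-d/p}\|\mathbf u\|_1^{d/p}.$$
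By Hölder's inequality, (2.11) and (2.12), the remaining part of $q$ is bounded in absolute value by
$$\begin{aligned}&\big(\|\mathbf u\|\,\|\nabla\xi\|_{L^p}+\|\varrho^2T\|\,\|\varrho^{-2}\nabla\theta_0\|_{L^p}\big)\|\mathbf u\|_{L^{2p/(p-2)}}\\&\qquad\le C\|w\|\sqrt p\,\mu^{-d/(7p)}\mathcal E_\mu^2\le\frac{C\|w\|}{\omega_d(\mu)}\,\mathcal E_{\tilde\mu}^2.\end{aligned} \tag{5.9}$$

If $\|v_1\|\le c\omega_d(\mu)$ with $c$ small, then (5.8) and (5.9) give $|q|\le\frac14\mathcal E_{\tilde\mu}^2$. The right-hand side of (5.6) is then at least $\frac14\mathcal E_\mu^2$, and (3.2) follows as in Section 3. This completes the proof of the last theorem.

**Theorem 5.2.** *Let (i) and (ii) hold. Consider the one-parametric problem (3.1) with the functional $I_1$, $Q=\Omega$ and $K=K_r$, and let $\omega_d$ be given by (5.5). There are constants $c,C,\mu_*>0$ such that, for all $0<\mu\le\mu_*$ and $0<r\le r_0$:*

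(a) *some target with $\|v\|\le C\omega_d(\mu)$ has two optimal heat fluxes with different velocities;*

(b) *every target with $\|v\|\le c\omega_d(\mu)$ has a unique optimal heat flux, and (3.2) holds for any two such targets.*

## 6. Conclusion

For a fluid near rest we have found the order of the uniqueness threshold in all six control problems of [1], under full and under interior observation. The results can be read as the least regularization that guarantees uniqueness for all targets of a small norm $\delta$.

For arbitrary admissible sets and three controls, the required $\mu$ has order $\delta$ under interior observation and $\delta^2$ under full observation. For the heat flux alone it has order $\delta/\log^5(1/\delta)$ under interior observation and $\delta^{7/2}$ under full $L^2$ observation. If the fluxes range over a ball, the last value drops to $\delta^{14}$ in three dimensions, while in two dimensions it satisfies $\log(1/\mu)\asymp\delta^{-2}$. Full $H^1$ or vorticity observation with flux control is the only case considered in which the threshold stays positive as $\mu\to0$.

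The examples belong to the class of problems studied in [1], so they limit any strengthening of its theorems. The matching stability estimates are proved only under (i)–(iii) and for zero fixed data. Moving walls, junctions between $\Gamma_D$ and $\Gamma_N$, and the exact threshold for a ball of controls under interior observation are not covered here.

## References

[1] G. Alekseev and D. Tereshko, "Stability of optimal controls for the stationary Boussinesq equations," *International Journal of Differential Equations*, vol. 2011, Article ID 535736, 2011.

[2] G. V. Alekseev and D. A. Tereshko, "Extremum problems of boundary control for steady equations of thermal convection," *Journal of Applied Mechanics and Technical Physics*, vol. 51, no. 4, pp. 510–520, 2010.

[3] G. V. Alekseev and D. A. Tereshko, "Two-parameter extremum problems of boundary control for stationary thermal convection equations," *Zhurnal Vychislitel'noi Matematiki i Matematicheskoi Fiziki*, vol. 51, no. 9, pp. 1645–1664, 2011.

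[4] A. Ahmad Ali, K. Deckelnick, and M. Hinze, "Global minima for semilinear optimal control problems," arXiv:1503.07086, 2015.

[5] G. Chavent, *Nonlinear Least Squares for Inverse Problems*, Springer, 2009.

[6] D. Pighin, "Nonuniqueness of minimizers for semilinear optimal control problems," arXiv:2002.04485, 2020.

[7] C. Christof and D. Hafemeyer, "On the nonuniqueness and instability of solutions of tracking-type optimal control problems," arXiv:2007.08250, 2020.

[8] E. Asplund, "Čebyšev sets in Hilbert space," *Transactions of the American Mathematical Society*, vol. 144, pp. 235–240, 1969.

[9] H. Koch, A. Rüland, and M. Salo, "On instability mechanisms for inverse problems," *Ars Inveniendi Analytica*, 2021.

[10] N. Garofalo and F.-H. Lin, "Monotonicity properties of variational integrals, $A_p$ weights and unique continuation," *Indiana University Mathematics Journal*, vol. 35, pp. 245–268, 1986.

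[11] J.-L. Lions and E. Magenes, *Non-Homogeneous Boundary Value Problems and Applications*, vol. 1, Springer, 1972.

[12] C. Amrouche and V. Girault, "Decomposition of vector spaces and application to the Stokes problem in arbitrary dimension," *Czechoslovak Mathematical Journal*, vol. 44, pp. 109–140, 1994.

[13] G. Alessandrini, L. Rondi, E. Rosset, and S. Vessella, "The stability for the Cauchy problem for elliptic equations," *Inverse Problems*, vol. 25, Article ID 123004, 2009.

[14] L. Bourgeois, "About stability and regularization of ill-posed elliptic Cauchy problems: the case of $C^{1,1}$ domains," *ESAIM: Mathematical Modelling and Numerical Analysis*, vol. 44, pp. 715–735, 2010.
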